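# Measuring the Gap: The Price of Data Splitting in Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of random forests concerns honest forests, in which the labels that shape a tree are kept apart from the labels averaged in its leaves. One expects this to cost a constant factor in sample size. We show that it can cost far more, and we determine the worst case. Whatever a forest learns from $n$ points, an honest forest can learn from $n^{O(1/\varepsilon)}$ points, up to an additional squared error $\varepsilon$. The exponent is of optimal order. In a dimension that does not grow with $n$, there are distributions on which Breiman's unmodified algorithm has arbitrarily small risk with $n$ points, while every honest forest with up to $n^{c/\varepsilon}$ points has risk at least $\varepsilon$. This holds for every axis aligned splitting rule, whether the data are split once per forest or once per tree. If $\varepsilon$ decreases with $n$, the gap becomes exponential in a power of $n$.

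## 1. Introduction

A tree in the random forest of Breiman (2001) uses its labels twice, first to choose the splits and then to fit the leaves. Theoretical work often removes this dependence by dividing the data into structure points and estimation points. Forests built in this way are called honest. They underlie most results on inference with forests.

Theorems about honest forests explain the practical algorithm only if little is lost in passing from one to the other. Denil, Matheson and de Freitas (2014) studied this loss experimentally. They found that data splitting accounted for nearly all of the difference between their consistent forest and Breiman's. Since data splitting halves the sample available for each task, it is natural to expect that a constant factor more data would close the gap.

We prove that no constant factor, and no fixed polynomial, is enough. For all small $\delta\le\varepsilon$ and all $n\ge\operatorname{poly}(1/\delta)$ we construct a distribution in dimension $\operatorname{poly}(1/\delta)$ on which

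* Breiman's forest, trained on $n$ points, has risk at most $\delta$;
* every honest forest trained on at most $n^{1/(800\varepsilon)}$ points has risk at least $\varepsilon$.

The first statement concerns the algorithm used in practice, with the bootstrap, CART splits and a fixed node size. The second covers splitting rules that know the distribution. We also show that $n^{O(1/\varepsilon)}$ points always suffice to come within $\varepsilon$ of Breiman's forest, so the exponent is sharp up to a constant factor.

The proof identifies the source of the gap. A tree that sees a small part of the signal has leaf means that are shrunk toward zero, and averaging honest trees preserves this shrinkage. Breiman's trees overfit their last splits, which inflates their predictions. In our construction the inflation cancels the shrinkage.

## 2. Related work

Biau (2012) analyzed a forest in which one division of the data serves all trees. Denil et al. (2014) redrew the division for each tree, proved consistency, and compared the two schemes with Breiman's algorithm. Wager and Athey (2018) made honesty the basis of a theory of asymptotic normality. Bladt and Lemvig (2026) give recent consistency results for honest forests, and Bettinger and Portier (2026) obtain a similar separation of roles from a second bootstrap.

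Without data splitting, consistency is known under additivity or impurity decrease conditions, together with subsampling or limits on depth (Scornet et al., 2015; Chi et al., 2022; Klusowski and Tian, 2024). Wager and Walther (2015) show that averages over sufficiently large leaves are uniformly close to their population values. With a fixed node size, Chetverikov et al. (2026) prove that Breiman's forest is inconsistent in one dimension, and give an example in which the reuse of labels causes an asymptotic bias. Lower bounds for single honest trees were obtained by Tan et al. (2022) and Cattaneo et al. (2022).

The work closest to our question is that of Hou and Fernández-Loría (2025). They find empirically that honest causal forests can require 27% more data. They also give an example with a single split in which selection bias acts in the opposite direction to approximation bias. We use the same opposition, with a different mechanism. To our knowledge, no superlinear gap in sample size between Breiman's forest and the class of honest forests was previously known.

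Our upper bound combines two standard devices: Maurey's sampling argument (Pisier, 1981) and the merging of an ensemble into one tree (see Vidal and Schiffer, 2020). Our main contribution is the matching separation.

## 3. Random Forests

The training data $(X_i,Y_i)$ are independent copies of $(X,Y)\in\mathbb R^D\times[-1,1]$, and $f(x)=\mathbb E[Y\mid X=x]$. All trees use axis aligned splits and are constant on their leaves.

**Definition 1.** The risk of an estimator $f_n$ is $R(f_n)=\mathbb E|f_n(X)-f(X)|^2$. The expectation is over the data, the randomization and an independent query point $X$.

### 3.1. Breiman's forest

Each tree is grown on a bootstrap sample of size $n$. Let $W_i$ be the multiplicity of point $i$, and let $W(A)$ count the points in a cell $A$ with multiplicity. The gain $G(A,B)$ of splitting $A$ into $B$ and $A\setminus B$ is the decrease in the sum of squared residuals:
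$$G(A,B)=Q(B)+Q(A\setminus B)-Q(A),\qquad Q(B)=\frac{\big(\sum_{X_i\in B}W_iY_i\big)^2}{W(B)},$$
with $0/0=0$. A split is admissible if $W(A)>k_0$ and both children contain at least $k_1$ points. Each node takes an admissible split of largest gain, and becomes a leaf if there is none. Ties are broken arbitrarily. A leaf predicts the mean of its labels, and the forest $f_n^{(M)}$ averages $M\le\infty$ independently grown trees.

We fix an integer $k$ and allow any $1\le k_0,k_1\le k$. Since $G(A,B)\le4\min(W(B),W(A\setminus B))$, a split with gain above $4k$ is always admissible. Until Theorem 6, all features are candidates at every node, as in the regression default of scikit-learn. That theorem also treats random candidate sets.

### 3.2. Honest forests

**Definition 2.** An honest tree trained on $N$ points has at most $N$ leaves, and a set $\mathcal E$ of estimation points chosen without using the labels. Each leaf predicts $\sum_{i\in\mathcal E}w_iY_i$, for its own weights $w_i\ge0$ with $\sum_iw_i\le1$. The splits and weights may depend on the distribution, on independent randomization, on all the $X_i$ and on the labels outside $\mathcal E$. They may not depend on the labels in $\mathcal E$. An honest forest is an average of finitely or infinitely many honest trees, whose sets $\mathcal E$ may differ.

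The bound on the number of leaves is automatic when every leaf contains a training point. The definition includes the forest of Denil et al. (2014) and the double-sample regression forest of Wager and Athey (2018). Subject to the bound on leaves, it includes the forest of Biau (2012) and forests whose splits ignore the labels. An empty leaf may predict zero or inherit the mean of an ancestor.

## 4. Construction

This section defines the distributions that separate the two kinds of forest.

### 4.1. Parameters

Throughout, $c$ and $C$ denote positive constants that depend only on $k$. Take integers $s\ge8$ and $m\ge s^{32}$, with $m$ larger than a constant depending on $k$. Set
$$d=s^2,\quad \gamma=1/s,\quad K=m^3,\quad \rho=m^{-(k+3)},\quad D=dK+m\rho^{-k}.$$
Let $n\ge D^{50}$ be arbitrary. Let $L$ be the power of two with $m\le n/(KL)<2m$, and set
$$\tau=K^{1/4}L^{-1/8},\qquad g=\frac{n\gamma^2\tau^2}{4(K-1)}.$$
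These choices give
$$d\le m^{1/16},\quad K\le n^{1/50},\quad n^{0.97}\le L\le n,\quad \tau\le n^{-1/10},\quad g/K\ge n^{0.71}/4.\tag{1}$$

For $a\in\{0,\dots,L-1\}$, let $r_i(a)=\pm1$ according to whether the $i$th binary digit of $a$ is $1$ or $0$. Define
$$h(a)=\frac1{25}\sum_{0\le i<\log_2L}2^{-i/8}r_i(a).$$
Then $|h|\le1/2$ and $\sum_ah(a)=0$.

### 4.2. Distribution

Draw a uniform sign $S$. Given $S$, draw $z$ uniformly from the vectors in $\{-1,1\}^d$ with $\sum_jz_j=sS$. The label $Y\in\{-1,1\}$ has conditional mean $\gamma S$ and is independent of everything else given $S$.

The features form $d$ blocks, which are independent given $(S,z)$. Block $j$ is generated as follows.

1. Draw $U_j$ uniformly from $\{1,\dots,K\}$.
2. Independently, draw $a_j$ with probabilities $(1+z_jh(a))/L$.
3. With probability $\tau$ set $V_j=(1+S)/2$. Otherwise set $V_j=2+2a_j+(1+z_j)/2$.
4. Output the $K$ features $X^{ju}=V_j\,\mathbb I\{U_j=u\}$.

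The remaining $m\rho^{-k}$ features are called *tags*. They are Bernoulli$(\rho)$, independent of each other and of everything else.

The features determine $S$, either through some $V_j\le1$ or through the parities of all the $V_j$. Hence
$$f(X)=\gamma S=\frac1d\sum_{j=1}^dz_j.\tag{2}$$
We call a value $v\ge2$ *regular*. It encodes a pair $(a(v),z(v))$. With $p(v)=(1+z(v)h(a(v)))/(2L)$ we have
$$\mathbb P(V_j=v)=(1-\tau)p(v),\qquad \mathbb E[Y\mid V_j=v]=z(v)/d.\tag{3}$$
For regular $v$, the expected number of training points in $\{U_j=u,V_j=v\}$ is between $m/5$ and $3m/2$.

### 4.3. Role of the features

The rare values $V_j\in\{0,1\}$ make a CART tree commit to the block $J$ that it uses at the root. The function $h$ provides signal at every scale, so the tree continues until $V_J$ is determined. The resulting cell has mean $z_J/d$. The tags then let the tree remove the minority labels from that cell, into leaves that a query point rarely reaches. The tree therefore predicts $z_J$. The bootstrap makes $J$ nearly uniform, and by (2) the forest recovers $f$.

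## 5. The price of honesty

We first bound the cost of honesty from above. We then analyze the two kinds of forest on the distribution of Section 4.

**Proposition 3.** *Let $f_n$ be an average of trees that are independent and identically distributed given $n$ training points, each with at most $n$ leaves and values in $[-1,1]$. Let $\varepsilon>0$ and $r=\lceil2/\varepsilon\rceil$. There is an honest tree, trained on*
$$n+\big\lceil4\min\{n^r,(rn)^D\}/\varepsilon\big\rceil$$
*points without knowledge of the distribution, whose risk is at most $R(f_n)+\varepsilon$.*

*Proof.* Grow $r$ of the given trees on the first $n$ points. Their average has risk at most $R(f_n^{(\infty)})+1/r\le R(f_n)+\varepsilon/2$. It is constant on the leaves of a single tree with $\ell\le\min\{n^r,(rn)^D\}$ leaves. To obtain this tree, either graft each tree onto the leaves of the previous ones, or take the grid formed by all their thresholds.

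The conditional mean of $f$ on this partition is at least as close to $f$ in $L^2$ as the average of the $r$ trees. Estimate it by leaf averages over the remaining $N'$ points, predicting zero in empty leaves. A leaf of probability $p$ receives $b\sim\operatorname{Binomial}(N',p)$ points and contributes at most $p\,\mathbb E[2/(b+1)]\le2/N'$ to the estimation error. The approximation and estimation errors are orthogonal, and $2\ell/N'\le\varepsilon/2$. ∎

If $f_n$ is a single tree, the same proof needs only $\lceil2n/\varepsilon\rceil$ extra points. A superlinear price can therefore arise only through averaging.

**Proposition 4.** *On the distribution of Section 4, every honest forest trained on $N\le n^{d/150}$ points has risk at least $1/(4d)$.*

*Proof.* Consider one honest tree $T$. Condition on its randomization, all training features, and the labels outside its estimation set. This fixes the splits and weights. By (2) each estimation label has conditional mean $\pm\gamma$. So the conditional mean of $T$ is $\gamma\phi$, where $\phi$ is a tree with at most $N$ leaves and values in $[-1,1]$.

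Lemma 7 in Appendix A gives $\mathbb E[S\phi(X)]\le1/2$ for every such $\phi$. Hence $\mathbb E[ST(X)]\le\gamma/2$, and by linearity the same bound holds for the forest $F$. Since $\mathbb E[Sf(X)]=\gamma$,
$$R(F)\ge\big(\mathbb E[S(f(X)-F(X))]\big)^2\ge\gamma^2/4.\qquad∎$$

The analysis of Breiman's forest requires some notation. Write $\mu(A)=\mathbb E[Y\mid A]$, and let the subscript $A$ denote conditioning on $A$. Replacing the counts of each label in $G$ by their expectations gives the population gain
$$\Gamma(A,B)=\frac{n\,\mathbb P(B)(\mu(B)-\mu(A))^2}{1-\mathbb P(B)/\mathbb P(A)}=n\,\mathbb P(A)\,\frac{\operatorname{Cov}_A(Y,\mathbb I_B)^2}{\operatorname{Var}_A(\mathbb I_B)}.\tag{4}$$
For two independent bootstrap samples $W$ and $W'$, with probability at least $1-C/n$,
$$\max_iW_i\le\log n,\quad \#\{i:W_i=1\}\ge\frac n4,\quad \Big|\sum_iW_i^2-2n\Big|\le\frac n{10},\quad \sum_iW_iW_i'\le1.1n,\tag{5}$$
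and likewise for $W'$. Indeed $\mathbb P(W_i\ge w)\le1/w!$. The count and the two sums have variance $O(n)$, and their means are at least $n/e$, exactly $2n-1$, and exactly $n$.

**Proposition 5.** *On the distribution of Section 4, Breiman's forest satisfies $R(f_n^{(M)})\le Cm^{-1/16}+1/M$.*

*Proof.* Consider one tree $T$. Let $J$ be the block used at its root, with $J=1$ if no block is used. Let $z$ be the latent vector of the query point. In Steps 1 to 4 we show that
$$\mathbb P(T(X)\ne z_J)\le Cd^3/m.\tag{6}$$
The features are nonnegative integers, so every nontrivial split asks whether a feature is at least some integer $t\ge1$.

*Step 1: the root.* For a block $j$ and a nonempty set $\mathcal K\subseteq\{1,\dots,K\}$, let
$$A_{j\mathcal K}=\{V_j=0\}\cup\{U_j\in\mathcal K\}.$$
There are at most $d2^K$ such cells, including the root, and each has probability at least $1/K$. By Lemma 8 and (1), with probability at least $1-1/n$ all splits of all these cells satisfy
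$$|G-\Gamma|\le Cn^{2/3}<g/(4K).\tag{7}$$
We work on this event. The set $B_{ju}=\{X^{ju}\ge1\}$ has
$$\mathbb P(B_{ju})=(1-\tau/2)/K,\qquad \mathbb E[Y;B_{ju}]=\gamma\tau/(2K).\tag{8}$$
Since $\mathbb EY=0$, its population gain at the root is at least $g$. By Lemma 9, every split not of this form has population gain at most $Cg/\sqrt K$. The root therefore splits off some $B_{Ju}$.

*Step 2: the tree stays in block $J$.* After some of the sets $B_{Ju}$ have been split off, the remaining cell is $A=A_{J\mathcal K}$ with $|\mathcal K|<K$. Suppose $\mathcal K$ is nonempty. By (8), $\mu(A)\le0$. So the first expression in (4) shows that $\Gamma(A,B)\ge g$ for $B=B_{Ju}$ and every $u\in\mathcal K$. By Lemma 9, splits outside block $J$ have population gain at most
$$\frac{g\,\mathbb P(A)}{1-\tau}\le g\,\frac{1-1/K+\tau}{1-\tau}\le g-\frac g{2K}.$$

It remains to compare $B$ with $B_t=\{X^{Ju}\ge t\}\subset B$ for $t\ge2$. Put $\lambda=\sqrt{n/(1-\mathbb P(B)/\mathbb P(A))}\ge\sqrt n$. By (4),
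$$\sqrt{\Gamma(A,B)}=\lambda\Big(\frac{\mathbb E[Y;B]}{\sqrt{\mathbb P(B)}}+|\mu(A)|\sqrt{\mathbb P(B)}\Big),$$
$$\sqrt{\Gamma(A,B_t)}\le\lambda\Big(\frac{|\mathbb E[Y;B_t]|}{\sqrt{\mathbb P(B_t)}}+|\mu(A)|\sqrt{\mathbb P(B)}\Big).$$
The first fraction is at least $\gamma\tau/(2\sqrt K)$. The second is at most $CK^{-1/4}\sqrt{g/n}$, by Lemma 9 applied at the root. The two square roots thus differ by at least $\sqrt g/3$, and the gains by at least $g/9$.

By (7), the tree splits off another $B_{Ju}$. By induction, all $K$ sets $B_{Ju}$ are nodes of the tree.

*Step 3: the tree determines $V_J$.* Condition on the values $(u_j,v_j)$ of $(U_j,V_j)$ at the query point. We may assume that $v_j\ge2+\tau L$ for all $j$, since this fails with probability at most $3d\tau$.

Consider a cell $A=\{U_j=u_j,V_j\in I\}$, where $I\subseteq\{1,\dots,2L+1\}$ is an interval containing $v_j$ and at least one other value. Let $\ell$ be the number of regular values in $I$. If $1\in I$ then $\ell\ge\tau L$. In all cases, therefore, $\ell\ge2$ and $\nu=n\mathbb P(A)$ lies between $cm\ell$ and $Cm\ell$.

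We claim that $I$ has two subintervals, each of conditional probability at least $c$, on which the means of $Y$ differ by at least $c\ell^{-1/8}/d$. If $\ell<16$, take two adjacent regular values and use (3). If $\ell\ge16$, then $I$ contains all values $v$ for which $a(v)$ lies in some dyadic interval of length $2^{i+1}\ge\ell/10$. The averages of $h$ over the two halves of that interval differ by $(2/25)2^{-i/8}$. Given that $V_j$ is regular, $a_j$ is uniform and $Y$ has conditional mean $h(a_j)/d$. This proves the claim.

The indicator of one of these subintervals has covariance with $Y$ on $A$ of magnitude at least $c\ell^{-1/8}/d$. This indicator is a difference of two threshold indicators. So, by (4), some split on $X^{ju_j}$ has
$$\Gamma\ge c\nu\,\ell^{-1/4}d^{-2}.\tag{9}$$
The other features of block $j$ vanish on $A$. By Lemma 9, all remaining splits have $\Gamma\le\nu L^{-1/4}/(d\sqrt K)$. The ratio of this bound to (9) is $O(d/\sqrt K)$. The ratio of the error $C\nu^{2/3}$ in Lemma 8 to (9) is $O(d^2m^{-1/3})$. Both ratios are small. On the event of Lemma 8, the tree therefore splits $A$ on $X^{ju_j}$.

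For each $j$ and $\ell$ there are at most $\ell+1$ intervals $I$. The probability that Lemma 8 fails for any of these cells is at most
$$Cd\sum_{\ell\ge2}(\ell+1)\,Dm\ell\,e^{-c(m\ell)^{1/3}}\le1/m,$$
because $D$ is polynomial in $m$. This bound does not involve $n$. Off this event, the query point passes through strictly decreasing intervals and reaches the node $A^J$, where $A^j=\{U_j=u_j,V_j=v_j\}$.

*Step 4: the tree predicts $z_J$.* Fix $j$. With probability at least $1-Cd^2/m$, the training points in $A^j$ have the following properties.

1. There are at most $3m$ of them, and their multiplicities are at most $\log m$.
2. For each $l\ne j$, their values of $U_l$ are distinct and differ from $u_l$.
3. No tag equals one on more than $k$ of them. Every nonempty set of at most $k$ of them is exactly the set on which some tag equals one.
4. For every integer $w\ge1$, $\;z_j\sum_{X_i\in A^j,\,W_i\le w}W_iY_i\ge m/(40d)$.

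Property 1 follows from a Chernoff bound and $\mathbb P(W_i\ge w)\le1/w!$. Membership in $A^j$ is independent of the tags and of the $U_l$ with $l\ne j$. Given property 1, property 2 therefore fails with probability at most $Cdm^2/K$, and property 3 with probability at most
$$m\rho^{-k}(3m\rho)^{k+1}+(3m+1)^ke^{-m/2}\le C/m.$$

For property 4, condition on multiplicities satisfying (5) and order the points by multiplicity. The variables $z_jW_iY_i\mathbb I\{X_i\in A^j\}$ are independent, with means $W_i\mathbb P(A^j)/d\ge0$ and total variance at most $5m$. Those with $W_i=1$ have total mean at least $m/(20d)$. Kolmogorov's maximal inequality bounds the failure probability by $Cd^2/m$.

A union bound gives all four properties for every $j$, and hence for $J$. Starting at $A^J$, follow the branch that always takes the side where the splitting feature is below its threshold. By properties 2 and 3, the possible splits along this branch are exactly the removals of at most $k$ distinct points. By properties 1 and 4, Lemma 10 applies to the labels $z_JY_i$, since $m/(40d)\ge12k^2\log^2m$. The branch thus ends in a leaf whose labels all equal $z_J$.

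By property 2, the query point follows this branch at every split on a block feature. Its tags are independent of the tree and of its block features. It therefore leaves the branch at a tag with probability at most $3m\rho$. This proves (6).

*Step 5: averaging.* Let $\pi_j$ be the conditional probability of $J=j$ given the training data. By Jensen's inequality,
$$\mathbb E\Big(f_n^{(\infty)}(X)-\sum_j\pi_jz_j\Big)^2\le4\,\mathbb P(T(X)\ne z_J).$$
The $z_j$ are exchangeable and $(\sum_jz_j)^2=d$, so $\mathbb E z_jz_l=0$ for $j\ne l$. With (2), this gives
$$\mathbb E\Big(\sum_j\pi_jz_j-f(X)\Big)^2=\mathbb E\sum_j\Big(\pi_j-\frac1d\Big)^2=\mathbb P(J=J')-\frac1d,$$
where $J'$ is the root block of a second tree grown on the same data. Lemma 11 bounds this by $Cm^{-1/16}$. Together with (6), it follows that $R(f_n^{(\infty)})\le Cm^{-1/16}$. Using $M$ trees adds at most $1/M$. ∎

The main theorem follows by choosing the parameters.

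**Theorem 6.** *For every $k$ there is a constant $C$ with the following property. For all $0<\delta\le\varepsilon\le1/256$ there is a dimension $D\le\delta^{-C}$ such that, for every $n\ge\delta^{-C}$, some distribution on $\mathbb R^D\times\{-1,1\}$ satisfies:*

*(a) Breiman's forest with $M$ trees, trained on $n$ points with any node size parameters $k_0,k_1\le k$, has risk at most $\delta+1/M$.*

*(b) Every honest forest trained on at most $n^{1/(800\varepsilon)}$ points has risk at least $\varepsilon$.*

*If each feature is repeated $12\lceil\log n\rceil$ times, the same conclusions hold when Breiman's forest draws one third of the features as candidates at each node. With $16D\lceil\log n\rceil^2$ repetitions, they hold when the number of candidates is the square root of the number of features.*

*Proof.* Take $s=\lfloor1/(2\sqrt\varepsilon)\rfloor\ge8$. Then $1/(4d)\ge\varepsilon$ and $d/150\ge1/(800\varepsilon)$. Take $m=\lceil(C'/\delta)^{16}\rceil$ for a large constant $C'$. Then $m\ge d^{16}$ and $D^{50}\le\delta^{-C}$, so Propositions 5 and 4 give (a) and (b).

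Repeating features does not change the partitions available to an honest tree. Under either rule for drawing candidates, a node of Breiman's tree draws $q=4D\lceil\log n\rceil$ of them. It misses all copies of a given feature with probability at most $e^{-q/D}\le n^{-4}$. A tree has fewer than $2n$ nodes. So, with probability at least $1-1/n$, every original feature is available at every node. The proof of Proposition 5 applies with this additional failure probability. ∎

## 6. Discussion

Proposition 3 and Theorem 6 determine the worst case price of honesty. To come within $\varepsilon$ of Breiman's forest on $n$ points, an honest forest needs $n^{\Theta(1/\varepsilon)}$ points. For the lower bound, apply the theorem with $(\delta,\varepsilon)$ replaced by $(\varepsilon,3\varepsilon)$. The bound $(rn)^D$ in Proposition 3 shows that the dimension must grow with $1/\varepsilon$, as it does in our construction.

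Three choices of parameters are of particular interest.

1. With $\delta$ and $\varepsilon$ fixed, any prescribed polynomial gap occurs in a fixed dimension.
2. With $\varepsilon$ fixed and $\delta=n^{-1/C}$, the risk of Breiman's infinite forest tends to zero polynomially, while that of every honest forest with $n^{1/(800\varepsilon)}$ points stays at least $\varepsilon$.
3. With $\delta=n^{-1/C}$ and $\varepsilon=\sqrt\delta$, honest forests need $\exp(n^{\Omega(1)})$ points to reach even the square root of this risk bound.

Denil et al. (2014) compared data splitting at the tree level and at the forest level. The worst case exponent has the same order for both. Our upper bound splits the data once, while our lower bound allows a new split for every tree.

The loss also does not come from a shortage of estimation points. The proof of Proposition 4 applies equally to trees whose leaves hold the exact conditional means of $Y$. For $\varepsilon\le1/800$, replacing the leaf values of Breiman's infinite forest by these exact means raises its risk from at most $\delta$ to at least $\varepsilon$.

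Theorem 6 is a worst case statement. The distribution is discrete, depends on $n$, and is designed so that overfitting and shrinkage cancel. We do not claim that such cancellation is typical, and we have not optimized the exponents. The lower bound concerns plain averages of trees whose leaves average labels. It does not cover forests that rescale their output, vote within leaves, or weight trees according to the query point. Some restriction on the leaves is unavoidable, since otherwise a tree could ignore its estimation points and run Breiman's algorithm on the rest.

## 7. Conclusion

Data splitting changes what a regression forest can learn from a given amount of data. Breiman's algorithm can solve problems for which every honest forest needs $n^{\Omega(1/\varepsilon)}$ points, and this exponent is of the largest possible order. A general account of the practical algorithm therefore cannot proceed by reduction to honest forests of comparable sample size.

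It remains open whether the two kinds of forest can have different rates of convergence on one fixed distribution with a density.

## A. Technical results

All probabilistic statements below refer to the distribution of Section 4.

**Lemma 7.** *If $\phi$ is a tree with $N\le n^{d/150}$ leaves and values in $[-1,1]$, then $\mathbb E[S\phi(X)]\le1/2$.*

*Proof.* Let $\Lambda$ be the power of two in $(\sqrt L/2,\sqrt L]$. Modify the distribution by setting $\tau=0$ and keeping only the terms of $h$ with $2^i<\Lambda$. This changes the law of $(S,X)$ by at most $d(\tau+\Lambda^{-1/8})\le1/16$ in total variation. It suffices to prove the bound $3/8$ under the modified law.

Under this law the variables $b_j=\lfloor a_j/\Lambda\rfloor$ are independent and uniform on $L/\Lambda$ values. The $b_j$, the $U_j$ and the tags are jointly independent of $S$, $z$ and the remainders $a_j\bmod\Lambda$. We call the $b_j$, the $U_j$ and the tags the *coarse* variables.

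The value $b_j$ confines $V_j$ to a window of $2\Lambda$ consecutive integers. The coarse variables determine the outcome of a split $\{X^{ju}\ge t\}$ unless $u=U_j$ and both $t-1$ and $t$ lie in this window. In that case we say that the split *opens* block $j$. Let $H$ be the number of blocks opened on the path of $X$, and let $r=\lfloor d/48\rfloor$.

Each leaf is a product of integer intervals. If the path to a leaf opens block $j$, then the interval of that leaf for the feature $X^{jU_j}$ has an endpoint in the window. For a fixed leaf and fixed $U$, the latter event has probability at most $2\Lambda/L$, independently over $j$. A union bound over leaves and over sets of $r+1$ blocks gives
$$\mathbb P(H>r)\le N(2d\Lambda/L)^{r+1}\le Nn^{-2(r+1)/5}\le n^{-d/600}\le1/8.$$

Now reveal the coarse variables and follow the path, revealing $z_j$ and $a_j\bmod\Lambda$ when block $j$ is first opened. If an $(r+1)$th block would be opened, stop and output zero. Otherwise output $\phi(X)$, and reveal further blocks until exactly $r$ have been revealed. The output is a function of this transcript, and it equals $\phi(X)$ when $H\le r$.

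Suppose that $i<r$ bits $z_j$ have been revealed, with sum $w$. Given $S$ and the transcript so far, the next bit has mean $(sS-w)/(d-i)$, which lies in $[-1/3,1/3]$. Its probabilities under $S=1$ and $S=-1$ differ by $s/(d-i)$. The Kullback–Leibler divergence between these two laws is thus at most $\frac92s^2/(d-i)^2\le6/d$. The law of a remainder given its bit does not depend on $S$.

By the chain rule, the two laws of the transcript have divergence at most $6r/d\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The expectation of $S$ times the output is therefore at most $1/4$, and $\mathbb E[S\phi(X)]\le1/4+1/8$. ∎

**Lemma 8.** *Let $A$ be a fixed cell with $\nu=n\mathbb P(A)\ge1$. With probability at least $1-CD\nu e^{-c\nu^{1/3}}$, every split of $A$ satisfies $|G-\Gamma|\le C\nu^{2/3}$.*

*Proof.* Let $E\subseteq\{X\in A\}$ be an event for $(X,Y)$. Its count in the training sample is binomial, and so is its bootstrap count given the training sample. Two applications of Bernstein's inequality give
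$$\mathbb P\big(|W(E)-n\mathbb P(E)|>\nu^{2/3}\big)\le4e^{-c\nu^{1/3}}.$$

Fix a feature and a label $y$. The events that $X\in A$, $Y=y$ and the feature is at least $t$ form a finite chain as $t$ varies. Group them by the integer part of their expected count, and apply the bound to the smallest and largest event in each group. Over all features and labels this uses $O(D\nu)$ events. By monotonicity and subtraction, the counts of each label in $A$ and in both children of every split are then within $C\nu^{2/3}$ of their expectations.

Finally, $Q=(x-x')^2/(x+x')$, where $x$ and $x'$ count the two labels. This function is continuous on the nonnegative quadrant, with partial derivatives in $[-3,1]$. ∎

**Lemma 9.** *Let $A$ be the whole space, or a cell determined by one block other than $j$. Splits of $A$ on tags have $\Gamma=0$. The split of $A$ on $\{X^{ju}\ge t\}$ satisfies*
$$\Gamma\le\frac{g\,\mathbb P(A)}{1-\tau}\quad\text{if }t=1,\qquad \Gamma\le\frac{Cg\,\mathbb P(A)}{\sqrt K}\quad\text{if }t\ge2.$$

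*Proof.* The claim about tags follows from independence. Let $\chi=\mathbb I\{X^{ju}\ge t\}$. Given $(S,z)$, it is independent of $Y$ and of the event $A$.

For $t=1$ we have $\mathbb E[\chi\mid S,z]=(1-\tau(1-S)/2)/K$. Thus
$$\operatorname{Cov}_A(Y,\chi)=\frac{\gamma\tau}{2K}\operatorname{Var}_A(S),\qquad \operatorname{Var}_A(\chi)\ge\frac{(1-\tau)(K-1)}{K^2},$$
and (4) gives the first bound.

For $t\ge2$ we have $\mathbb E[\chi\mid S,z]=(1-\tau)(\alpha+\beta z_j)/K$, where
$$\alpha=\sum_{v\ge t}p(v),\qquad\beta=\sum_{v\ge t}z(v)p(v).$$
Suppose these sums have $\ell\ge1$ terms. Then $\alpha\ge\ell/(4L)$. The two values that share an index $a$ contribute $h(a)/L$ to $\beta$, and at most one value is unpaired. The sum of $r_i$ over at most $\ell$ consecutive integers has magnitude at most $\min(\ell,2^i)$. Hence $|\beta|\le C\ell^{7/8}/L$ and
$$\beta^2/\alpha\le CL^{-1/4}=C\tau^2/\sqrt K.$$

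For $l\ne j$ we have $|\mathbb E[z_j\mid S,z_l]|\le(s+1)/(d-1)\le1/7$, so $|\mathbb E_Az_j|\le1/7$. Since $|\beta|\le\alpha$, this gives $\operatorname{Var}_A(\chi)\ge c\alpha/K$. Also $|\operatorname{Cov}_A(Y,\chi)|\le\gamma|\beta|/K$. The second bound now follows from (4). ∎

**Lemma 10.** *Consider a node whose points have labels $y_i=\pm1$ and integer multiplicities $1\le w_i\le w^*$. Put $b=kw^*$, and suppose that*
$$\sigma_w:=\sum_{w_i\le w}w_iy_i\ge12b^2\qquad\text{for every integer }w\ge1.$$
*Repeatedly remove a set of at most $k$ distinct points, chosen to have the largest gain among admissible removals. Then the process reaches a nonempty node in which all labels are positive.*

*Proof.* Let $\sigma$ be the current sum of $w_iy_i$, let $\omega\ge\sigma$ be the current total weight, and let $\bar y=\sigma/\omega$. We show by induction that $\sigma\ge9b^2$ up to and including the removal of the last negative point. Under this bound $\bar y>0$, there are at least $k$ positive points, and removing any set of exactly $k$ points is admissible. The gain from removing a set $B$ is
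$$\frac{\omega}{W(B)(\omega-W(B))}\Big(\sum_{i\in B}w_i(y_i-\bar y)\Big)^2.$$
If all labels in $B$ equal $y$, this is $(y-\bar y)^2\,\omega W(B)/(\omega-W(B))$, which increases with $W(B)$.

Suppose first that at least $k$ negative points remain, and maximize the gain over all sets of at most $k$ points. The maximum is positive, so the two children have different means. A maximizer cannot contain both labels. If it did, returning those of its points whose label is closer to the mean of the other child would strictly reduce the squared error. A maximizer therefore consists of $k$ heaviest points of one label. Such a set is admissible, so the process removes one.

Removing negative points increases $\sigma$. Suppose instead that positive points are removed, and let $w$ be their largest multiplicity. Since $\bar y>0$, they weigh strictly more than the $k$ heaviest negative points. So fewer than $k$ of the remaining negative points have multiplicity at least $w$, and in particular $w\ge2$. All positive points removed in earlier steps had multiplicity at least $w$. After the removal, therefore,
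$$\sigma\ge\sigma_{w-1}-2b\ge10b^2.$$

Suppose next that between $1$ and $k-1$ negative points remain. Then $1-\bar y\le2b/\omega$, so a set of positive points has gain at most $8b^3/\omega^2\le8/(81b)$. A set of $k$ points that contains a negative point has
$$\sum_{i\in B}w_i(y_i-\bar y)\le-1+2b^2/\omega\le-7/9,$$
and so has gain at least $49/(81b)$. Each step thus removes a negative point. There are fewer than $k$ such steps, and together they reduce $\sigma$ by at most $kb\le b^2$. This completes the induction. ∎

The last lemma uses two published results, in the following forms.

*Central limit theorem for rectangles* (Chernozhukov et al., 2017, Proposition 2.1). Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\mathbb R^q$, with $q\ge3$ and $n\ge4$, whose coordinates are bounded by $b$. Suppose every coordinate of $n^{-1/2}\sum_i\zeta_i$ has variance one. Then the probability that this sum lies in a rectangle differs from that for the centered Gaussian vector with the same covariance by at most $C(b^2\log^7(qn)/n)^{1/6}$.

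*Normal comparison* (Leadbetter et al., 1983, Theorem 4.2.1 and its corollaries). If $\eta_1,\dots,\eta_q$ are jointly Gaussian standard variables with correlations $|\varrho_{ab}|\le0.6$ for $a\ne b$, then
$$\Big|\mathbb P(\eta_a\le x_a\text{ for all }a)-\prod_a\Phi(x_a)\Big|\le C\sum_{a<b}|\varrho_{ab}|\exp\Big(-\frac{x_a^2+x_b^2}{2(1+|\varrho_{ab}|)}\Big).$$

**Lemma 11.** *Let $J$ and $J'$ be the root blocks of two trees grown independently on the same data. Then $\mathbb P(J=J')\le1/d+Cm^{-1/16}$.*

*Proof.* By Step 1 of Proposition 5, with probability at least $1-2/n$ each root maximizes its gain among the sets $B=B_{ju}$. Condition on multiplicities satisfying (5). Let $p=\mathbb P(B)$ and $\theta=\mathbb E[Y;B]$ be the values in (8), and define
$$\xi_B=\frac1\sigma\sum_iW_i\big(Y_i\mathbb I\{X_i\in B\}-\theta\big),\qquad\sigma^2=(p-\theta^2)\sum_iW_i^2.$$
Define $\xi_B'$ in the same way from $W'$. Note that $\sigma^2$ is of order $n/K$.

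We first reduce the gains to the variables $\xi_B$. Let $\bar Y$ be the bootstrap mean of the labels. By Bernstein's inequality, with probability at least $1-1/n$ we have $|\bar Y|\le C\sqrt{(\log n)/n}$, and both $\sigma|\xi_B|$ and $|W(B)-np|$ are at most $C\sqrt{(n\log n)/K}$ for every $B$. At the root,
$$\sqrt G=\frac{|n\theta+\sigma\xi_B-\bar YW(B)|}{\sqrt{W(B)(1-W(B)/n)}}.$$
By (1) the term $n\theta$ dominates the numerator. Expanding around $W(B)=np$ gives
$$\frac{\sqrt{np(1-p)G}}{\sigma}=\frac{n\theta-np\bar Y}{\sigma}+\xi_B+O\big(\tau\sqrt{\log n}\big).$$
The first term on the right does not depend on $B$, and the error is at most $K^{-2}/2$. Writing $\Xi_j=\max_u\xi_{B_{ju}}$, we obtain
$$\Xi_l\le\Xi_J+K^{-2}\quad\text{for all }l,\tag{10}$$
and the same holds for the second tree.

Next we show that the $2d$ maxima $\Xi_j,\Xi_j'$ are nearly independent. Apply the central limit theorem to all the $\xi_B$ and $\xi_B'$, with $q=2dK$ and $b=C\sqrt K\log n$. By (1) the error is at most $C/K$. By (5), the correlation of $\xi_B$ with $\xi_B'$ lies in $[0,0.6]$. Two distinct sets $B_{ju}$ intersect with probability at most $K^{-2}$, so all other correlations are at most $2/K$ in magnitude. The sum of the absolute correlations is thus at most $Cd^2K$.

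Let $x_0=\sqrt{1.8\log K}$ and $\Psi=\Phi^K$. When all thresholds are at least $x_0$, each exponential in the comparison inequality is at most $K^{-9/8}$. At such thresholds, the joint distribution function of the $2d$ maxima is within
$$\Delta=Cd^2K^{-1/8}$$
of that of independent variables with distribution function $\Psi$. Since $\Psi(x_0)\le CK^{-1/8}$, monotonicity extends this bound to all thresholds, with a larger $C$.

Finally, let $r=\lceil K^{1/48}\rceil=\lceil m^{1/16}\rceil\ge d$. Choose $-\infty=t_0<\dots<t_r=\infty$ with $\Psi(t_i)=i/r$. By (10), if $J=j$ then for some $i$,
$$\Xi_j\in(t_{i-1},t_i]\quad\text{and}\quad\Xi_l\le t_i+K^{-2}\text{ for all }l\ne j.$$
The density of $\Psi$ is at most $K$, so $\Psi(t_i+K^{-2})\le(i+1)/r$. Under independence these $r$ events have total probability at most
$$\sum_{i=1}^r\frac1r\Big(\frac{i+1}r\Big)^{d-1}\le\frac{(1+2/r)^d}{d}.$$

The event $J=J'=j$ is covered by $r^2$ intersections of such events, one for each tree. The probability of each intersection is a signed sum of four values of the joint distribution function. Summing over $j$ and restoring the excluded events gives
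$$\mathbb P(J=J')\le\frac{(1+2/r)^{2d}}{d}+4dr^2\Delta+\frac Cn\le\frac1d+\frac Cr+Cr^5K^{-1/8}\le\frac1d+Cm^{-1/16}.\qquad∎$$
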